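# Optimal Conditioning of DC Representations for Constrained Sparse Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The Proximal DC Algorithm (PDCA) of Tono, Takeda and Gotoh needs only one projection per iteration, because it represents the constraint $\|x\|_0\le k$ by a Difference of Convex functions (DC) whose first term is smooth. We ask how well conditioned such a representation can be if noiseless least squares with $m$ measurements in $\mathbb R^n$ is to have no spurious local minimizer. The condition number $\kappa$ is the curvature of the first term divided by the quadratic growth of the penalty, and the original representation has $\kappa=1$.

For every matrix, every penalty parameter and every representation with $\kappa<(n-1)/(8m)$, some $k$-sparse signal and a single linear inequality produce a spurious local minimizer. This order is optimal for random matrices with $m\gtrsim k\log(en/k)$. For these we construct a representation with $\kappa=O(n/m)$ such that PDCA converges linearly to every $k$-sparse signal, over every closed convex set containing it.

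Without convex constraints the answer is different. For random matrices, $\lceil k/2\rceil$-sparse signals and $k\log(en/k)\lesssim m\lesssim(kn^2\log(en/k))^{1/3}$, the optimal condition number is $1+\Theta(\log(en/k)/m)$.

## 1 Introduction

### 1.1 Background

Sparse optimization problems often have convex constraints in addition to the $\ell_0$-constraint. Gotoh, Takeda and Tono [2] expressed the latter as the difference of the $\ell_1$-norm and the top-$(k,1)$ norm. The resulting subproblems combine a nonsmooth term with the convex constraint and rarely have closed-form solutions.

Tono, Takeda and Gotoh [1] removed this difficulty by using the penalty
$$d(x)^2=\|x\|_2^2-\|x\|_{k,2}^2,\tag{1}$$
where $\|x\|_{k,2}$ is the $\ell_2$-norm of the $k$ entries largest in absolute value. Since the first term is smooth, each subproblem is a projection onto the convex set. Any other DC representation with a smooth first term has the same advantage, and Proposition 1 of [1] supplies a family of them.

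The guarantees in [1] for PDCA and its accelerated version concern stationary points. It is therefore natural to ask when these points solve the original problem, and whether a different smooth representation would do better. We study both questions for sparse least squares.

### 1.2 Contributions

We assign a condition number $\kappa\ge1$ to a representation with a smooth first term. We then determine the least $\kappa$ that excludes spurious local minimizers for all noiseless sparse signals. Table 1 gives the result for random matrices. The lower bounds allow the representation and the penalty parameter to depend on the matrix, while the upper bounds use explicit penalties that depend only on $n,m,k$.

**Table 1.** Optimal condition number, with high probability, for random matrices with $m\gtrsim k\ell$, where $\ell=\log(en/k)$ (Theorem 5).

| convex constraint | sparsity $s$ of the signal | further restriction | optimal $\kappa$ |
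|---|---|---|---|
| any set containing the signal | $k/2\le s\le k$ | none | $\Theta(n/m)$ |
| none | $s=\lceil k/2\rceil$ | $m\lesssim(kn^2\ell)^{1/3}$ | $1+\Theta(\ell/m)$ |

The lower bound in the first row holds for every matrix, and for $s=k$ it needs only one linear inequality (Theorem 1). In particular, penalty (1) requires $m\ge(n-1)/8$ to succeed under all such constraints, even for $k=1$. The same holds for all members of the separable family in [1] that are generated by an even convex function with Lipschitz derivative (Corollary 1).

A nonseparable representation reduces this requirement to $m=O(k\ell)$. Under a restricted isometry condition, PDCA for this representation converges linearly to the signal from every feasible point (Theorem 2). Each iteration still uses one gradient and one projection.

The second row shows that the large condition number is caused by the convex constraint. Without it, changing (1) by a relative amount of order $\ell/m$ is both necessary and sufficient in the stated range (Theorems 3 and 4).

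Section 2 defines the problem and reviews related work. Section 3 proves the lower bound under a convex constraint, and Section 4 constructs the matching representation. Section 5 treats the unconstrained case. Section 6 derives Table 1.

## 2 Preliminaries

### 2.1 Problem settings

Throughout, $1\le s\le k\le n/3$, $m<n$ and $\ell=\log(en/k)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Sigma_k$ for the set of $k$-sparse vectors. The function $d$ in (1) is the distance to $\Sigma_k$.

The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. The $i$-th largest absolute entry of $x$ is $|x|_{(i)}$. A *top-$k$ set* of $x$ is the index set of $k$ entries largest in absolute value.

**Definition 1.** A function $P:\mathbb R^n\to\mathbb R$ is a *$\kappa$-representation* if $P=0$ on $\Sigma_k$, $P\ge d^2$, and $P_2:=\kappa\|\cdot\|^2-P$ is convex.

The last condition holds exactly when $P$ is a DC function whose first term has a $2\kappa$-Lipschitz gradient. The condition $P\ge d^2$ normalizes the quadratic growth of $P$.

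**Lemma 1.** *Every $\kappa$-representation is continuous and satisfies $d^2\le P\le\kappa d^2$. Hence (1) is the only $1$-representation.*

*Proof.* A finite convex function is continuous. For $w\in\partial P_2(x)$ and any $x'$,
$$P(x')\le P(x)+\langle2\kappa x-w,x'-x\rangle+\kappa\|x'-x\|^2.\tag{2}$$
If $x\in\Sigma_k$, then $P(x)=0$, and $P\ge0$ forces the linear term to vanish. Minimizing over $x\in\Sigma_k$ gives $P(x')\le\kappa d(x')^2$. ∎

Let $A\in\mathbb R^{m\times n}$, $\bar x\in\Sigma_s$, $b=A\bar x$ and $\rho>0$. Let $C$ be a closed convex set containing $\bar x$. We consider
$$\min_{x\in C}\ F(x):=\|Ax-b\|^2+\rho P(x).\tag{3}$$
The signal $\bar x$ is a global minimizer. We call any other local minimizer *spurious*.

> **Algorithm 1** (PDCA for (3)). Let $x^{(0)}\in C$ and $L=2\|A\|^2+2\rho\kappa$. For $t=0,1,\dots$:
> 1. Choose $w\in\partial P_2(x^{(t)})$ and set $\zeta=2A^\top(Ax^{(t)}-b)+\rho(2\kappa x^{(t)}-w)$.
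> 2. Set $x^{(t+1)}=\operatorname{proj}_C(x^{(t)}-\zeta/L)$.

For $\kappa=1$ this is Algorithm 1 of [1]. The parameter $\rho$ controls infeasibility through $d^2\le F/\rho$, while $\rho\kappa$ limits the step size. This is the reason for calling $\kappa$ a condition number.

If $\zeta$ is computed at $x$, then (2) gives
$$F(x')\le F(x)+\langle\zeta,x'-x\rangle+\tfrac L2\|x'-x\|^2,\tag{4}$$
and PDCA minimizes the right-hand side over $C$. A point $x\in C$ is *stationary* if some such $\zeta$ satisfies $\langle\zeta,x'-x\rangle\ge0$ for all $x'\in C$. By (4), every local minimizer is stationary and is a fixed point of PDCA.

**Definition 2.** Let $\kappa_{\rm con}(A)$ be the infimum of those $\kappa$ for which some $\kappa$-representation and some $\rho>0$ make (3) free of spurious local minimizers, for all $\bar x\in\Sigma_s$ and all closed convex $C\ni\bar x$. Define $\kappa_{\rm free}(A)$ in the same way with $C=\mathbb R^n$ only.

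The following conditions are imposed only where stated.

**Assumption 1.**

(a) For some $\delta\in(0,1/12]$, we have $\big|\|Au\|^2-\|u\|^2\big|\le\delta\|u\|^2$ for all $u\in\Sigma_{3k}$.

(b) $AA^\top=\lambda I$, where $\lambda=n/m$.

Put $G=A^\top A$. Condition (a) implies the standard bounds
$$\|((G-I)u)_W\|\le\delta\|u\|\quad\text{if }|W\cup\operatorname{supp}u|\le3k,\qquad
\|(A^\top r)_W\|\le\sqrt{1+\delta}\,\|r\|\quad\text{if }|W|\le3k.\tag{5}$$

**Example 1** (random matrices). Let $\Gamma\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, and put $A=\sqrt{n/m}\,(\Gamma\Gamma^\top)^{-1/2}\Gamma$. The row space of $A$ is uniformly distributed, and (b) holds. There is an absolute constant $c_0$ such that, if $m\ge144c_0k\ell$, then (a) holds with $\delta=\sqrt{c_0k\ell/m}$ with probability at least $1-2e^{-k\ell}$. This is the restricted isometry theorem [3, Chapter 9], applied with the concentration inequality for random projections [4].

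### 2.2 Existing results

**Convergence to stationary points.** Tight worst-case rates for the DC algorithm were obtained by Abbaszadehpeivasti, de Klerk and Zamani [5]; see also [6]. These rates do not address the quality of the limit.

**Recovery with a given penalty.** Hesse, Luke and Neumann [7] gave restricted isometry conditions for global convergence of alternating projections between $\Sigma_k$ and an affine set. That method is PDCA for (1) with zero loss. Amir, Basri and Nadler [8] proved recovery guarantees for the nonsmooth penalty of [2]. Loh and Wainwright [9] bounded the error of all stationary points for separable weakly convex penalties with a kink at zero. We follow them in testing stationarity in the direction of the signal.

**Limits over classes of methods.** The closest lower bounds we know are those of Zhang, Wainwright and Jordan [10] and of Liu and Barber [11]. The former construct one design on which separable regularizers have bad local minimizers. The latter optimize a worst-case guarantee over all thresholding operators. Bruer et al. [12] studied a trade-off between sample size and dual smoothing for convex regularizers. Theorem 1 differs in covering every matrix and all penalties of a given condition number, separable or not.

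## 3 Lower bound under a convex constraint

### 3.1 Main idea

On average, a fraction of at most $m/n$ of the squared norm of a sparse vector lies in the row space of $A$. A wrong sparse vector can therefore be made to fit the data by a correction of squared norm about $m/n$. By Lemma 1, the penalty for this correction is $O(\kappa m/n)$. A convex constraint can force every path from this point to the signal through a point with $k+1$ large entries, where the penalty is of order one.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary, let $P$ be a $\kappa$-representation, and let $\rho>0$.*

*(i) If $8\kappa m<n-1$, then (3) has a spurious local minimizer for some $\bar x\in\Sigma_k$ and some closed halfspace $C\ni\bar x$. If every $2k$ columns of $A$ are linearly independent, $C$ can be taken of the form $\{x:x_i+x_j\ge1\}$.*

*(ii) If $9\kappa(k+s)m<sn$, then (3) has a spurious local minimizer for some $\bar x\in\Sigma_s$ and some line segment $C\ni\bar x$.*

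*Proof.* Let $\Pi$ be the orthogonal projector onto the row space of $A$, so that $\operatorname{tr}\Pi\le m$.

(i) We use only the continuity of $P$ and the properties
$$0\le P\le\kappa d^2,\qquad P(x)\ge\tfrac14\ \text{ whenever }|x|_{(k+1)}\ge\tfrac12.\tag{6}$$

If some $2k$ columns are dependent, there are distinct $\bar x,z\in\Sigma_k$ with $A\bar x=Az$. Any halfspace containing both proves the claim.

Otherwise, there is $\sigma>0$ with $\|Au\|\ge\sigma\|u\|$ on $\Sigma_{2k}$. Hence, for all $x$ and all $\bar x\in\Sigma_k$,
$$\|x-\bar x\|\le d(x)+\sigma^{-1}\big(\|A(x-\bar x)\|+\|A\|\,d(x)\big).$$
If $F(x)<\rho/4$, then $|x|_{(k+1)}<1/2$ by (6), and so $d(x)\le\sqrt n/2$. Thus there is a number $R$, independent of $\bar x$, such that
$$F(x)<\rho/4\ \Longrightarrow\ \|x-\bar x\|\le R.\tag{7}$$

We have $\sum_{i\ne j}\|\Pi(e_j-e_i)\|^2=2n\operatorname{tr}\Pi-2\|\Pi\mathbf 1\|^2\le2nm$. So some $v=e_j-e_i$ satisfies
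$$\|\Pi v\|^2\le\frac{2m}{n-1}<\frac1{4\kappa}.$$
Label the two indices so that $\Pi_{ii}\ge\Pi_{jj}$. Choose a set $B$ of $k-1$ other indices and put
$$\bar x=e_i+(R+1)\mathbf 1_B,\qquad C=\{x:x_i+x_j\ge1\},\qquad x^\circ=\bar x+v-\Pi v.$$
Then
$$x^\circ_i+x^\circ_j=1+\Pi_{ii}-\Pi_{jj}\ge1,\qquad x^\circ_j-x^\circ_i=1-\|\Pi v\|^2>0.$$
Since $Ax^\circ=b$ and $\bar x+v\in\Sigma_k$, we also have $F(x^\circ)\le\rho\kappa\|\Pi v\|^2<\rho/4$.

By (7), $F$ attains its minimum over $C\cap\{x_j\ge x_i\}$ at some $\hat x$, and $F(\hat x)<\rho/4$. The entries of $\hat x$ on $B$ are at least $1$, again by (7). If $\hat x_i=\hat x_j$, then both are at least $1/2$, which contradicts (6). Hence $\hat x_j>\hat x_i$. Therefore $\hat x$ is a local minimizer over $C$, and $\hat x\ne\bar x$.

(ii) Let $v$ be uniformly distributed among the vectors in $\{0,\pm1\}^n$ with $k+s$ nonzero entries. Then $\mathbb E\|\Pi v\|^2\le(k+s)m/n$, so we can fix $v$ with $\kappa\|\Pi v\|^2<s/9$.

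Write $v=z-\bar x$, where $z\in\Sigma_k$ and $\bar x\in\Sigma_s$ have disjoint supports. Let $C$ consist of the points $x(\theta)=\bar x+\theta(v-\Pi v)$ for $0\le\theta\le1$. The loss vanishes on $C$, and Lemma 1 gives $F(x(1))<\rho s/9$. Since $d$ is $1$-Lipschitz,
$$d(x(1/2))\ge d\big(\tfrac12(z+\bar x)\big)-\tfrac12\|\Pi v\|>\tfrac12\sqrt s-\tfrac16\sqrt s=\tfrac13\sqrt s.$$
Thus $F(x(1/2))>F(x(1))$. A minimizer over $\theta\in[1/2,1]$ has $\theta>1/2$ and is a spurious local minimizer over $C$. ∎

The spurious minimizers remain if $C$ is intersected with a sufficiently large ball. The coercivity assumption of [1] therefore does not exclude them.

### 3.2 Separable representations

Proposition 1 of [1] gives the penalties
$$P_\nu(x)=\sum_{i>k}\nu(|x|_{(i)}).$$
Some of them, such as the one generated by the Huber function, have no finite condition number. Nevertheless, they obey the same lower bound as (1).

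**Corollary 1.** *Let $\nu\ge0$ be even and convex, vanish only at $0$, and have a Lipschitz derivative. Suppose $8m<n-1$. Then, for every $A$ and $\rho>0$, problem (3) with $P=P_\nu$ has a spurious local minimizer for some $\bar x\in\Sigma_k$ and some closed halfspace $C\ni\bar x$.*

*Proof.* The number $K=\sup_{a>0}\nu(a)/a^2$ is finite and positive. Choose $\kappa>1$ with $8\kappa m<n-1$, and then $a>0$ with $\nu(a)\ge Ka^2/\kappa$. Since $\nu$ is nondecreasing on $[0,\infty)$, the function
$$\tilde P(x)=\frac{\kappa\,P_\nu(2ax)}{4Ka^2}$$
satisfies (6). Apply the proof of Theorem 1(i) to $\tilde P$ with penalty parameter $\rho K/\kappa$. Then scale the signal, the halfspace and the local minimizer by $2a$. ∎

## 4 DC representation attaining the lower bound

### 4.1 Construction

Penalty (1) measures the entries outside the top $k$ in the Euclidean norm. We replace it by a norm that charges dense vectors up to $\kappa$ times more in square. For $\kappa\ge1$, define
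$$Q(u)=\max_y\big\{2\langle u,y\rangle-\kappa^{-1}\|y\|^2-(1-\kappa^{-1})\|y\|_{k,2}^2\big\},\qquad
P^{\rm box}_\kappa(x)=\min_{|S|=k}Q(x_{S^c}).\tag{8}$$
Let $y(u)$ denote the maximizer. For $\kappa=1$ we recover (1).

The function $Q$ is the squared box norm of McDonald, Pontil and Stamos [13], a smoothed form of the $k$-support norm [14]. Their algorithm computes the optimal weights $\theta_i$ of this norm in $O(n\log n)$ time, and $y_i(u)=u_i/\theta_i$.

**Proposition 1.** *$P^{\rm box}_\kappa$ is a $\kappa$-representation. For every $w\in\partial P_2(x)$, the vector $2\kappa x-w$ is a convex combination of the vectors $2y(x_{S^c})$, where $S$ ranges over the top-$k$ sets of $x$.*

*Proof.* The maximand in (8) is $(2/\kappa)$-strongly concave. Hence $y(u)$ is unique, and $Q$ is convex with $2\kappa$-Lipschitz gradient $2y(u)$. With $y=y(u)$, the optimality condition is
$$u=\kappa^{-1}y+(1-\kappa^{-1})\xi,\qquad \xi\in\operatorname{conv}\{y_U:U\text{ is a top-}k\text{ set of }y\}.\tag{9}$$
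Taking the inner product with $y$ gives
$$Q(u)=\langle u,y\rangle=\kappa^{-1}\|y\|^2+(1-\kappa^{-1})\|y\|_{k,2}^2.\tag{10}$$

By (9), $u_i=\theta_iy_i$ for some $\theta_i\in[\kappa^{-1},1]$. Thus $y$ has the same support and signs as $u$. It follows that $Q(u)\ge\|u\|^2$ and that $Q$ is strictly increasing in each $|u_i|$.

Since $Q$ is invariant under permutations and sign changes, the minimizing sets in (8) are exactly the top-$k$ sets. Therefore $P^{\rm box}_\kappa\ge d^2$, and $P^{\rm box}_\kappa=0$ on $\Sigma_k$.

Finally, $P_2(x)=\max_S\{\kappa\|x\|^2-Q(x_{S^c})\}$ is a finite maximum of differentiable convex functions. Its subdifferential is the convex hull of the active gradients. ∎

### 4.2 Proximal DC algorithm for the new representation

**Theorem 2.** *Suppose Assumption 1(a) holds. Let $\kappa\ge100\max\{1,\|A\|^2\}$, $P=P^{\rm box}_\kappa$ and $\rho=1/12$. Then, for every $\bar x\in\Sigma_k$ and every closed convex $C\ni\bar x$, the only stationary point of (3) is $\bar x$. From any $x^{(0)}\in C$, Algorithm 1 satisfies*
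$$\|x^{(t)}-\bar x\|^2\le36\Big(1-\frac1{60\kappa}\Big)^tF(x^{(0)}).$$

*Proof.* Fix $x\in\mathbb R^n$ and a top-$k$ set $S$ of $x$. Choose $T\supseteq\operatorname{supp}\bar x$ with $|T|=k$, and put $W=S\cup T$. Write
$$h=x-\bar x=u+v,\qquad u=x_{S^c},\qquad v=x_S-\bar x,$$
and set $y=y(u)$, $p=\sqrt{P(x)}$ and $a=\|Ah\|$. Since $y_S=0$, (10) gives
$$\|y_W\|\le\|y\|_{k,2}\le p,\qquad\|y\|\le\sqrt\kappa\,p.$$

We first bound $\|v\|$. We have $v=h_W-u_W$ and
$$\|u_W\|=\|x_{T\setminus S}\|\le\|x_{S\setminus T}\|\le\|h_W\|,$$
so $\|v\|\le2\|h_W\|$. By (9),
$$h=Gh-(G-I)v-(1-\kappa^{-1})(G-I)\xi-\kappa^{-1}(Gy-y).$$
The vector $\xi$ is a convex combination of $k$-sparse vectors of norm at most $p$. Restricting to $W$, and using (5) with $\sqrt{1+\delta}\le1.05$, we obtain
$$\|h_W\|\le1.05a+\delta\|v\|+\Big(\delta+\frac{1.05\|A\|}{\sqrt\kappa}+\frac1\kappa\Big)p
\le1.05a+\frac{\|v\|}{12}+\frac p5.$$
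Together with $\|v\|\le2\|h_W\|$, this yields
$$\|v\|\le3a+p/2.$$

It follows from this bound and (10) that
$$\langle y,h\rangle=p^2+\langle y_W,v\rangle\ge p^2/2-3ap\ge p^2/4-9a^2.$$
The right-hand side does not depend on $S$, so the inequality extends to the convex combinations in Proposition 1. Since $F(x)=a^2+p^2/12$, every vector $\zeta$ computed at $x$ satisfies
$$\langle\zeta,h\rangle\ge2a^2+\tfrac16\big(p^2/4-9a^2\big)=F(x)/2.\tag{11}$$
Moreover $\|u\|\le p$, so the Cauchy–Schwarz inequality gives
$$\|h\|^2\le(3a+3p/2)^2\le36F(x).\tag{12}$$

At a stationary point we have $\langle\zeta,h\rangle\le0$, because $\bar x\in C$. Then (11) and (12) give $h=0$.

For the rate, let $x=x^{(t)}$. The next iterate minimizes the right-hand side of (4) over $C$. Compare it with the feasible point $x-\theta h$, where $\theta=1/(15\kappa)$. Since $L\le\kappa/50+\kappa/6\le\kappa/5$, inequalities (11) and (12) give
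$$F(x^{(t+1)})\le\big(1-\theta/2+3.6\,\kappa\theta^2\big)F(x^{(t)})\le\Big(1-\frac1{60\kappa}\Big)F(x^{(t)}).$$
Applying (12) at $x^{(t)}$ completes the proof. ∎

**Remark 1** (noise). If $b$ is arbitrary, every stationary point satisfies $\|x-\bar x\|\le24\|b-A\bar x\|$. Indeed, let $F_0$ be the noiseless objective. Stationarity and (11) give $F_0/2\le2\|b-A\bar x\|\sqrt{F_0}$, and (12) gives the claim.

**Remark 2** (number of iterations). Under Assumption 1 with $\kappa=100n/m$, the error bound in Theorem 2 halves every $O(n/m)$ iterations. No choice of $A\ne0$, $P$ and $\rho$ improves this order for Algorithm 1 with its fixed step size.

To see this, take $C=\mathbb R^n$, $x^{(0)}=0$ and $\bar x=e_i$, where $\|Ae_i\|^2\le m\|A\|^2/n$. By (4), the squared step lengths sum to at most $2F(0)/L\le m/n$. Hence $\|x^{(t)}\|^2\le tm/n$, and reaching distance $1/2$ from $\bar x$ takes at least $n/(4m)$ iterations.

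## 5 Case without convex constraints

When $C=\mathbb R^n$, the barrier around a spurious minimizer of (1) can be crossed by shrinking a single entry. It is therefore enough to add a small term that is concave in the $k$-th largest entry.

With $\lambda=n/m$, $\beta=\sqrt{2/\lambda}$ and $\varepsilon>0$, define
$$\psi(\tau,d)=\varepsilon d^2-(\sqrt\varepsilon\,d-\beta\tau)_+^2,\qquad
P^{\rm mc}_\varepsilon(x)=d(x)^2+\min\big\{|x|_{(k)}^2,\ \psi(|x|_{(k)},d(x))\big\}.$$
As a function of $\tau$, $\psi$ is the minimax concave penalty [15] with a threshold proportional to $d$. The use of its negative curvature to remove local minimizers is familiar from [16].

**Theorem 3.** *$P^{\rm mc}_\varepsilon$ is a $(1+\varepsilon)$-representation. Suppose Assumption 1 holds, $C=\mathbb R^n$ and $\rho=\lambda$. Then (3) has no spurious local minimizer for any $\bar x\in\Sigma_s$ in either of the following cases:*

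*(i) $P=P^{\rm mc}_\varepsilon$ and $\dfrac{10\delta^2}{k-s+1}\le\varepsilon\le\dfrac1{12s}$;*

*(ii) $P=d^2$ and $\delta<1/(3\lambda)$.*

The proof is in Appendix A.1. The next theorem shows that a perturbation that is too small fails, whatever its form.

**Theorem 4.** *Suppose Assumption 1 holds, and let $T=\{1,\dots,s\}$. Let $\gamma>0$ be such that every $g$ in the row space of $A$ with $g_T=\mathbf 1_T$ satisfies $\|g_{T^c}\|_\infty\ge\gamma$. Suppose also that $\lambda\ge\max\{6,9/\gamma\}$.*

*Then there is $\bar x\in\Sigma_s$ such that (3) with $C=\mathbb R^n$ has a spurious local minimizer for every $\rho>0$ and every $\kappa$-representation with*
$$\kappa\le1+\frac{\gamma^2}{200s}.$$

The proof is in Appendix A.2.

## 6 Optimal condition numbers for random matrices

We use the $\ell_1$-quotient property of Gaussian matrices [17], [3, Chapter 11]. It provides absolute constants $D,c>0$ with the following property. Let $N\ge2m$, and let $\Gamma'\in\mathbb R^{m\times N}$ have independent $N(0,1/m)$ entries. With probability at least $1-e^{-cm}$, every $r\in\mathbb R^m$ can be written as
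$$r=\Gamma'u\quad\text{with}\quad\|u\|_1\le D\sqrt{m/\log(eN/m)}\,\|r\|.\tag{13}$$

**Theorem 5.** *There are absolute constants $c_1,\dots,c_5>0$ with the following property. Let $A$ be as in Example 1, with $c_1k\ell\le m<n$. With probability at least $1-4e^{-k\ell}$:*

*(i) if $k/2\le s\le k$, then $\dfrac n{27m}\le\kappa_{\rm con}(A)\le\dfrac{100n}m$;*

*(ii) if $s=\lceil k/2\rceil$ and $m\le c_2(kn^2\ell)^{1/3}$, then $1+c_3\dfrac\ell m\le\kappa_{\rm free}(A)\le1+c_4\dfrac\ell m$;*

*(iii) if $m\ge c_5(kn^2\ell)^{1/3}$, then $\kappa_{\rm free}(A)=1$.*

Part (iii) shows that the upper limit on $m$ in (ii) cannot be removed.

*Proof.* Take $c_1\ge144c_0$, and work on the event of Example 1, where $\delta^2=c_0k\ell/m$. Part (i) follows from Theorems 1(ii) and 2. Part (iii) follows from Theorem 3(ii), whose condition reads $m^3>9c_0kn^2\ell$.

For the upper bound in (ii), note that $k-s+1\ge s\ge k/2$. The value $\varepsilon=10\delta^2/(k-s+1)$ is therefore at most $1/(12s)$. Theorem 3(i) applies, and $\varepsilon\le20c_0\ell/m$.

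For the lower bound, we use $\ell\le2\sqrt{n/k}$. For small $c_2$ this gives
$$\lambda\ge c_2^{-1}\big(n/(k\ell)\big)^{1/3}\ge6(n/k)^{1/6}.$$
Hence $n-s\ge2m$ and $\log(e(n-s)/m)\ge\log\lambda\ge\ell/6$.

Let $T=\{1,\dots,s\}$. With probability at least $1-e^{-m/2}$, we have $\|\Gamma\mathbf 1_T\|\le2\sqrt s$. Applying (13) to the columns outside $T$ gives a vector $u$ supported on $T^c$ with
$$\Gamma u=\Gamma\mathbf 1_T,\qquad\|u\|_1\le2D\sqrt{6sm/\ell}.$$
The matrices $A$ and $\Gamma$ have the same row space. Every $g$ in this space with $g_T=\mathbf 1_T$ therefore satisfies
$$s=\langle g,\mathbf 1_T\rangle=\langle g,u\rangle\le\|g_{T^c}\|_\infty\|u\|_1.$$
So we may take $\gamma^2=s\ell/(24D^2m)$ in Theorem 4.

Then $\lambda^2\gamma^2\ge1/(48D^2c_2^3)\ge81$ for small $c_2$. Theorem 4 gives $\kappa_{\rm free}(A)\ge1+\ell/(4800D^2m)$. For large $c_1$, the failure probabilities sum to at most $4e^{-k\ell}$. ∎

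## 7 Conclusions

We have studied DC representations of the $\ell_0$-constraint whose PDCA subproblem is a projection. For noiseless least squares under arbitrary convex constraints, every representation with a bounded condition number needs $\Omega(n)$ measurements to exclude spurious local minimizers for all $k$-sparse signals. For random matrices with $m\gtrsim k\log(en/k)$, a condition number of order $n/m$ is necessary and sufficient. Without convex constraints, a small perturbation of the penalty of [1] suffices for $\lceil k/2\rceil$-sparse signals.

Several questions remain. Our bounds on $\kappa_{\rm con}$ do not match when $s\ll k$, and those on $\kappa_{\rm free}$ do not match when $s=k$ is large. Theorem 3 excludes spurious local minimizers but not saddle points, so it gives no convergence guarantee for PDCA. We have also not determined the optimal condition number for particular sets such as the nonnegative orthant.

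## A Proofs of Theorems 3 and 4

Both proofs use the following description of the minimizers of a single quadratic piece.

**Lemma 2.** *Suppose Assumption 1(b) holds. Let $B$ be an index set and $\omega>0$. For $x\in\mathbb R^n$, put $r=x_{B^c}$ and $v=\bar x-x_B$. Then $x$ minimizes $\|A(x-\bar x)\|^2+\omega\|x_{B^c}\|^2$ if and only if*
$$Gv=(\lambda+\omega)r.$$
*In that case $\|r\|=\sqrt\lambda\,\|Av\|/(\lambda+\omega)$, and the minimum value is $\omega\|Av\|^2/(\lambda+\omega)$.*

*Proof.* The optimality condition is $G(r-v)+\omega r=0$. Each of this equation and the displayed one places $r$ in the range of $G$, where $Gr=\lambda r$. So the two are equivalent. The remaining formulas follow from $\|Gv\|^2=\lambda\|Av\|^2$ and $A(r-v)=-\omega Av/(\lambda+\omega)$. ∎

### A.1 Proof of Theorem 3

**The representation.** For $\tau,d\ge0$, direct minimization gives
$$\psi(\tau,d)=\inf_{0<\eta\le\varepsilon}\big\{\beta^2(\varepsilon/\eta-1)\tau^2+\eta d^2\big\}.$$
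Terms in which the coefficient of $\tau^2$ exceeds $1$ are at least $\tau^2$. Hence there is a set $\Theta\subseteq[0,1]\times[0,\varepsilon]$ such that
$$\min\{\tau^2,\psi(\tau,d)\}=\inf_{(\theta,\eta)\in\Theta}\{\theta\tau^2+\eta d^2\}.$$

By the rearrangement inequality,
$$P^{\rm mc}_\varepsilon(x)=\inf_w\sum_iw_ix_i^2,\tag{14}$$
where $w$ ranges over the vectors having $k-1$ entries $0$, one entry $\theta$, and $n-k$ entries $1+\eta$, with $(\theta,\eta)\in\Theta$. All weights are at most $1+\varepsilon$, so $(1+\varepsilon)\|x\|^2-P^{\rm mc}_\varepsilon(x)$ is convex. Also $0\le\psi\le\varepsilon d^2$, which gives the other conditions of Definition 1.

**Estimates for a quadratic piece.** Fix $T\supseteq\operatorname{supp}\bar x$ with $|T|=s$. Suppose $x\ne\bar x$ is a minimizer as in Lemma 2, with $|B|\le k$. Then $v\ne0$, since otherwise $r=0$ and $x=\bar x$.

The vector $v$ is supported on $T\cup B$, and $(Gv)_B=0$. Thus (5) and Lemma 2 give
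$$\|v_B\|\le\delta\|v\|,\qquad(\lambda+\omega)\|r_T\|=\|(Gv)_{T\cup B}\|\ge(1-\delta)\|v\|,\tag{15}$$
$$\sqrt{\lambda(1-\delta)}\,\|v\|\le(\lambda+\omega)\|r\|\le\sqrt{\lambda(1+\delta)}\,\|v\|.\tag{16}$$

**Proof of (i).** Suppose $x\ne\bar x$ is a local minimizer. Let $S$ be a top-$k$ set of $x$, and let $j\in S$ satisfy $|x_j|=|x|_{(k)}$. Write $\tau=|x_j|$ and $d=d(x)$. By (14), for all $x'$,
$$P(x')\le\|x'_{S^c}\|^2+\min\big\{(x'_j)^2,\ \psi(|x'_j|,\|x'_{S^c}\|)\big\},$$
with equality at $x$. Any majorant of $F$ that is exact at $x$ also has a local minimum at $x$. We consider three cases.

*Case 1: $\psi(\tau,d)<\tau^2$ and $\beta\tau<\sqrt\varepsilon\,d$.* Here $\tau>0$, and the majorant that uses $\psi$ is exact at $x$. Its second derivative along $e_j$ is
$$2\|Ae_j\|^2-2\lambda\beta^2\le2(1+\delta)-4<0.$$
This contradicts local minimality.

*Case 2: $\tau^2\le\psi(\tau,d)$.* The convex majorant that uses $(x'_j)^2$ is exact at $x$. So Lemma 2 applies with $B=S\setminus\{j\}$ and $\omega=\lambda$.

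Since $\psi(\tau,d)\le2\beta\sqrt\varepsilon\,\tau d$, we have $\tau^2\le8\varepsilon d^2/\lambda$. Using $\|r\|_\infty\le\tau$ and $d\le\|r\|$, we get
$$\|r_T\|^2\le s\tau^2\le\frac{8s\varepsilon}\lambda\|r\|^2\le\frac2{3\lambda}\|r\|^2.$$
On the other hand, (15) and (16) show that $r\ne0$ and
$$\|r_T\|^2\ge\frac{(1-\delta)^2}{\lambda(1+\delta)}\|r\|^2\ge\frac3{4\lambda}\|r\|^2,$$
a contradiction.

*Case 3: $\psi(\tau,d)<\tau^2$ and $\beta\tau\ge\sqrt\varepsilon\,d$.* Here $P(x)=(1+\varepsilon)d^2$, while $P(x')\le(1+\varepsilon)\|x'_{S^c}\|^2$ for all $x'$. So Lemma 2 applies with $B=S$ and $\omega=(1+\varepsilon)\lambda$, and $\|r\|=d$.

By (15), $r_T\ne0$. Hence $T\not\subseteq S$ and $|S\setminus T|\ge k-s+1$. On $S\setminus T$ we have $|v_i|=|x_i|\ge\tau$, so
$$(k-s+1)\tau^2\le\delta^2\|v\|^2.$$
On the other hand, (16) and $\delta,\varepsilon\le1/12$ give
$$\tau^2\ge\frac{\varepsilon\lambda d^2}2\ge\frac{\varepsilon(1-\delta)}{2(2+\varepsilon)^2}\|v\|^2>\frac\varepsilon{10}\|v\|^2.$$
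Thus $\varepsilon<10\delta^2/(k-s+1)$, contrary to the hypothesis.

**Proof of (ii).** Let $x\ne\bar x$ be a local minimizer with top-$k$ set $S$. The majorant $\|x'_{S^c}\|^2$ of $d(x')^2$ is exact at $x$, so Lemma 2 applies with $B=S$ and $\omega=\lambda$. Then
$$\|r_T\|=\|x_{T\setminus S}\|\le\|x_{S\setminus T}\|\le\|v_S\|\le\delta\|v\|.$$
By (15), $2\lambda\delta\ge1-\delta$. This contradicts $\delta<1/(3\lambda)$.

(End of Proof of Theorem 3)

### A.2 Proof of Theorem 4

**Choice of the signal.** Minimize
$$J(S,v)=\|Av\|^2-2\langle\mathbf 1_T,v\rangle+\frac{\gamma^2}4|S|$$
over sets $S\subseteq T^c$ with $|S|\le k$ and vectors $v$ supported on $T\cup S$. A minimizer $(S,v)$ exists by Assumption 1(a). Put $g=Gv$. Optimality in $v$ gives $g_T=\mathbf 1_T$ and $g_S=0$. Consequently $\|Av\|^2=\langle\mathbf 1_T,v\rangle\le\sqrt s\,\|v\|$, and so
$$0<\|Av\|^2\le s/(1-\delta).\tag{17}$$

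We now compare $(S,v)$ with pairs obtained by adding, deleting or exchanging one index.

Suppose $|S|<k$. Adding an index $l\notin S\cup T$ with coefficient $-g_l/G_{ll}$ changes $J$ by $\gamma^2/4-g_l^2/G_{ll}$. This must be nonnegative, so $|g_l|<\gamma$. Since $g_S=0$, we get $\|g_{T^c}\|_\infty<\gamma$, contrary to the hypothesis. Hence $|S|=k$.

Deleting an index $j\in S$ changes $J$ by $G_{jj}v_j^2-\gamma^2/4$. Hence
$$\tau:=\min_{j\in S}|v_j|\ge\gamma/3.$$

Let $j$ attain this minimum, and let $l\notin S\cup T$. Replace $j$ by $l$ and $v$ by $v-v_je_j-\tau\operatorname{sign}(g_l)e_l$. This changes $J$ by at most $-2\tau|g_l|+2(1+\delta)\tau^2$. Hence $|g_l|\le2\tau$.

Define $\bar x=v_T$. This signal does not depend on $P$ or $\rho$.

**The barrier.** Given $\rho>0$, put
$$r=\frac g{\lambda+\rho},\qquad x^\circ=-v_S+r,\qquad\mu=\frac\rho{\lambda+\rho}.$$
Since $\lambda\ge\max\{6,9/\gamma\}$, we have $\|r\|_\infty\le\max\{1,2\tau\}/\lambda\le\tau/3$. Also $r_S=0$. Thus $S$ is a top-$k$ set at every point of the ball $\mathcal B=\{x:\|x-x^\circ\|\le\tau/3\}$.

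Let $\Phi(x)=\|A(x-\bar x)\|^2+\rho\|x_{S^c}\|^2$. Lemma 1 gives
$$\Phi\le F\le\kappa\Phi\quad\text{on }\mathcal B.\tag{18}$$
By Lemma 2, $x^\circ$ minimizes $\Phi$, with value $V=\mu\|Av\|^2$. Hence
$$\Phi(x^\circ+\Delta)=V+E,\qquad E:=\|A\Delta\|^2+\rho\|\Delta_{S^c}\|^2.$$

The Cauchy–Schwarz inequality gives
$$(1-\delta)\|\Delta_S\|^2\le\|A\Delta_S\|^2\le\big(\|A\Delta\|+\sqrt\lambda\,\|\Delta_{S^c}\|\big)^2\le E/\mu.$$
Also $\|\Delta_{S^c}\|^2\le E/\rho\le E/\mu$. Therefore $E\ge\mu(1-\delta)\|\Delta\|^2/2$.

On the boundary of $\mathcal B$ we have $\|\Delta\|=\tau/3\ge\gamma/9$. Together with (17), this gives
$$\frac EV\ge\frac{(1-\delta)^2\gamma^2}{162\,s}>\frac{\gamma^2}{200\,s}\ge\kappa-1.$$
By (18), $F>\kappa V\ge F(x^\circ)$ on that boundary. So $F$ has a local minimizer in the interior of $\mathcal B$. Its entries on $S$ are nonzero, whereas $\bar x_S=0$, and it is therefore spurious.

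(End of Proof of Theorem 4)
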